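# UNIVERSAL CLUSTERING CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether the signs of a projection operator can certify that data are clustered. Our main result shows that a rank-$K$ orthogonal projection within spectral distance $\eta$ of *any* nonnegative matrix is within $\sqrt{2\eta}+O(\eta^{2/3})$ of the projection of an orthogonal nonnegative factorization with exactly $K$ clusters. The bound does not depend on $K$, on the number of samples, or on the cluster sizes. Its exponent and leading constant are optimal, and the clusters can be found in polynomial time. The result extends to clustering on lines, and it extends to K-means provided that a few samples may be discarded. We also determine exactly when the certificate becomes uninformative: at $\eta=1/3$ for nonnegative clusters, and at $\eta=0.258\ldots$ for lines.

## 1 INTRODUCTION

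It has long been known that the projection $\hat P$ onto the leading right singular vectors of a data matrix encodes its clusters (Costeira & Kanade, 1998; Ding & He, 2004). *Universal Clustering Bounds* (Anonymous) uses this fact to treat subspace clustering (SC), orthogonal nonnegative matrix factorization (ONMF) and K-means together. It shows that thresholding $\hat P$ recovers a planted clustering under small noise. That guarantee presupposes a clustering, and its hypothesis involves quantities that cannot be observed.

In this paper we ask the converse question. In ONMF and K-means the noiseless projection has no negative entries. Suppose we know nothing about the data, but deleting the negative entries of $\hat P$ hardly changes it. *Must there be $K$ clusters, however large $K$ is?* For fixed dimensions a qualitative answer follows from compactness. What needs proof is that one tolerance works in all dimensions. We prove this, find the optimal bound to leading order, and identify the tolerance at which all cluster structure can disappear.

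## 2 EVERY MODEL LEAVES A SIGN

In this section we recall the models and the trace that each leaves on its projection. For a matrix, $\|\cdot\|$ is the spectral norm. Absolute values and inequalities are entrywise.

### CLUSTERING ON LINES

We consider SC with one-dimensional subspaces, which contains ONMF and K-means. The $n$ samples are the columns of

$$X=UV^{\mathsf T}+Z, \tag{1}$$

where $Z$ is noise and $V\in\mathbb R^{n\times K}$ has nonzero columns with disjoint supports. These supports are the clusters. Zero rows of $V$ are allowed. Normalizing the columns of $V$ gives a matrix $H$, and we call

$$Q=HH^{\mathsf T} \tag{2}$$

a *clustering projection* of rank $K$.

### WHAT EACH MODEL IMPLIES

From (2) we can read off three convex conditions, none of which mentions a partition:

- **Lines.** The matrix $|Q|=|H||H|^{\mathsf T}$ is again a projection, so $\|\,|Q|\,\|\le 1$.
- **ONMF.** Here $H\ge0$, so $Q\ge0$.
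- **K-means.** Here the columns of $V$ are the indicators of a partition, so $Q$ is doubly stochastic.

## 3 ONE CERTIFICATE FOR ALL OF THEM

Now let $X$ be arbitrary, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $\hat P$ project onto its $K\ge1$ leading right singular vectors. Every nonzero orthogonal projection arises in this way. We call a real matrix $A$ an *$\eta$-witness* if

$$\|\hat P-A\|\le\eta\qquad\text{and}\qquad\|\,|A|\,\|\le1+\eta. \tag{3}$$

For $A\ge0$ the second condition follows from the first. A witness may have full rank, and it need not have any zero entries.

Let $\eta_\pm$ be the least $\eta$ for which a witness exists. Let $\eta_+$ be the least $\eta$ for which a nonnegative witness exists, that is, the distance from $\hat P$ to the nonnegative matrices. Both are values of semidefinite programs. Every clustering projection $Q$ is itself a witness, so $\|\hat P-Q\|\ge\eta_\pm$, and $\|\hat P-Q\|\ge\eta_+$ if $Q\ge0$. Our results are inequalities in the opposite direction.

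One of them uses the following *pivot rounding*. Let $\psi(x)=x$ for lines and $\psi(x)=\max(x,0)$ for ONMF. Omit the samples with $\hat P_{ii}=0$, and put $\rho_{ij}=\hat P_{ij}/(\hat P_{ii}\hat P_{jj})^{1/2}$.

1. Draw a set $J$ of $K$ pivots with probability $\det\hat P_{JJ}$.
2. Assign each sample $i$ to a pivot $j\in J$ that maximizes $\psi(\rho_{ij})^2$, with each pivot assigned to itself.
3. For $j\in J$, let $h_j(i)=\psi(\hat P_{ij})/\hat P_{jj}^{1/2}$ if $i$ is assigned to $j$, and $h_j(i)=0$ otherwise. Return the projection $Q$ onto the span of these vectors.

## 4 SHARP, DIMENSION-FREE GUARANTEES

Our main result turns any witness into a clustering.

**Theorem 1.** *If $\hat P$ has an $\eta$-witness $A$, then there is a clustering projection $Q=HH^{\mathsf T}$ of rank $K$ such that*

$$\|\hat P-Q\|\ \le\ \omega(\eta):=\sqrt{2\eta}+C\eta^{2/3}, \tag{4}$$

*where $C$ is an absolute constant. If $A\ge0$, we may take $H\ge0$.*

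*Conversely, for every $0<\eta\le1/2$ and $K\ge2$, some rank-$K$ projection has a nonnegative $\eta$-witness and lies at distance at least $\sqrt{2\eta(1-2/K)}$ from every clustering projection of rank $K$.*

Since (4) is in spectral norm, it controls the largest principal angle. All $K$ clusters are therefore present, including those with a negligible share of the samples. The proof is in Section 6. It adds one cluster at a time and repairs the whole family after each addition, so that errors do not accumulate. For $\eta>0$ it computes $H$ using a number of arithmetic operations and eigenvector computations polynomial in $n$ and $\log(1/\eta)$.

As a first consequence, the smallest noise level that explains the data is bracketed by observable quantities.

**Corollary 1 (Certified noise level).** *Let $X\ge0$, and let $\zeta$ be the infimum of $\|Z\|$ over all representations (1) with $U,V\ge0$. Then*

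$$\max\{\sigma_{K+1},\ \sigma_K\eta_+\}\ \le\ \zeta\ \le\ \sigma_{K+1}+\sigma_1\,\omega(\eta_+).$$

*Without sign constraints on $X$, $U$ and $V$, the same holds with $\eta_\pm$ in place of $\eta_+$.*

The square root in (4) comes from requiring disjoint clusters. If they may overlap, the convex relaxation is tight up to a constant factor.

**Corollary 2 (Overlapping clusters).** *With an absolute implied constant,*

$$\eta_+\ \le\ \min_{W\in\mathbb R_{\ge0}^{n\times K}}\|\hat P-WW^{\mathsf T}\|\ \le\ 4\eta_++O(\eta_+^{7/6}).$$

**Corollary 3 (K-means).** *Suppose $\hat P$ is within $\gamma$ of a doubly stochastic matrix, where $0<\gamma\le2\cdot10^{-9}$. Then there are disjoint nonempty sets $\Omega_1,\dots,\Omega_K$, omitting at most $1225\gamma n$ samples, such that*

$$\Big\|\hat P-\sum_k\frac{1_{\Omega_k}1_{\Omega_k}^{\mathsf T}}{|\Omega_k|}\Big\|\le35\sqrt\gamma .$$

Omitting samples is necessary. If all must be assigned, the distance can approach $1/\sqrt2$ while $\gamma\to0$ (Section 7.2).

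Our second result determines how inaccurate a witness can be and still carry information. We measure agreement by $\operatorname{tr}(\hat PQ)/K$, the mean squared cosine of the principal angles. Let $\eta_\star=0.258\ldots$ be the real solution of $(1-\eta)^3=\eta(1+\eta)^2$.

**Theorem 2.** *Let $A$ be an $\eta$-witness with $\eta\le1/3$. Pivot rounding for lines satisfies*

$$\frac{\mathbb E\operatorname{tr}(\hat PQ)}K\ \ge\ \frac{(1-\eta)^3}{(1+\eta)^2}-\eta .$$

*If $A\ge0$, pivot rounding for ONMF satisfies*

$$\frac{\mathbb E\operatorname{tr}(\hat PQ)}K\ \ge\ \Big(\frac{1-3\eta}{1+\eta}\Big)^2 .$$

*These bounds are positive for $\eta<\eta_\star$ and $\eta<1/3$, respectively, and both thresholds are sharp. For every $K\ge2$ there is a rank-$K$ projection with $\eta_\pm\le\eta_\star$, and another with $\eta_+\le1/3$, for which every clustering projection of rank $K$ has $\operatorname{tr}(\hat PQ)\le2\log(2K)+3$.*

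### PRACTICAL CONSIDERATIONS

Neither theorem needs an optimal witness. One may use a thresholded version of $\hat P$, or its positive part, and evaluate (3). For lines one may even use $A=\hat P$, with $\eta=\|\,|\hat P|\,\|-1$. Pivot rounding uses no witness, and its pivots can be sampled in polynomial time (Hough et al., 2006).

We have not optimized the second term of (4). The proof gives $C=10^6$, so at moderate $\eta$ the informative statement is Theorem 2. We do not know whether the spectral distance stays bounded away from $1$ for every $\eta$ below the thresholds of Theorem 2. We make no claim about subspaces of dimension two or more.

## 5 RELATED WORK

The exact case is classical. Flor (1969) described the nonnegative idempotent matrices, and the description of K-means by doubly stochastic projections underlies the relaxation of Peng & Wei (2007). Among approximate results, Chen et al. (2022) prove square-root error bounds for nonnegative orthonormal matrices, and Oikhberg & Tradacete (2017) study operators that almost preserve disjointness. Applying these here would require a nearly nonnegative basis of the range of $\hat P$. The existence of such a basis is the main thing we have to prove. Likewise, the structure theorem of Peng et al. (2017) assumes that a good partition exists.

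The closest results are the higher-order Cheeger inequalities of Lee et al. (2014). Their sharp form (Li, 2026) gives $K$ disjoint sets of conductance $O(\sqrt{\lambda_K\log(K+1)})$, where $\lambda_K$ is the $K$th normalized Laplacian eigenvalue. For a doubly stochastic witness this yields distance $O((\eta\log(K+1))^{1/4})$, which is vacuous for fixed $\eta$ and large $K$. Lee et al. (2014, Theorem 1.3) remove the logarithm under an eigenvalue ratio of order $\log^2K$, but obtain fewer sets. The gap-dependent bound of Kwok et al. (2013) for exactly $K$ sets is polynomial in $K$. To our knowledge, neither a dimension-free bound nor the optimal constant in (4) has appeared before.

We borrow several ideas. Alternating extension with error reduction is the strategy of Kitaev (2024) for approximate $C^*$-algebras. That paper also asks an analogous stability question for quantum channels in the completely bounded norm, which we do not address. Growing a family of clusters by splitting appears in Oveis Gharan & Trevisan (2014). Our signed threshold sweep is that of Trevisan (2012). Our repair step is a form of threshold dynamics (Merriman et al., 1994), analyzed in the spirit of Kwok et al. (2013). Cluster cores come from Markov state modeling (Schütte et al., 2011). Pivot rounding combines volume sampling (Deshpande et al., 2006) with pivot-based spectral clustering (Damle et al., 2019). The noisy hypercube in Section 7.3 is a standard extremal example, used also by Lee et al. (2014).

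## 6 PROOF

This section proves the guarantees. The matching examples are in Section 7. We use the standard identity $\|P-Q\|=\|(I-P)Q\|$ for orthogonal projections of equal rank.

### 6.1 FROM A WITNESS TO AN ENERGY

With $C=10^6$, (4) is trivial for $\eta>10^{-9}$. The case $\eta=0$ follows from the case $\eta>0$, because the admissible matrices $H$ form a compact set. So assume $0<\eta\le10^{-9}$, and put $\gamma=2\eta$ and $B=(A+A^{\mathsf T})/(2+2\eta)$. Then

$$B=B^{\mathsf T},\qquad\|\,|B|\,\|\le1,\qquad\|B-\hat P\|\le\gamma\le2\cdot10^{-9}. \tag{5}$$

Choose a positive vector $w$ with $|B|w\le w$, by taking a Perron vector on each irreducible block of $|B|$. We represent the vector $(w_if(i))_i$ by the function $f$. This preserves supports and signs, and the inner product becomes

$$\langle f,g\rangle=\sum_i\pi_if(i)g(i),\qquad\pi_i=w_i^2 .$$

Through Section 6.4, norms refer to this inner product, and $\pi(S)=\sum_{i\in S}\pi_i$. In these coordinates $\hat P$ becomes an orthogonal projection $P$, and $B$ becomes the self-adjoint operator $T$ with entries $T_{ij}=B_{ij}w_j/w_i$. We have $\|T\|\le1$, $\|T-P\|\le\gamma$ and $\sum_j|T_{ij}|\le1$.

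Let $c_{ij}=\pi_i|T_{ij}|=c_{ji}$, and let $\xi_{ij}=\pm1$ be the sign of $T_{ij}$, with $+1$ for zero entries. Add an index $0$ at which all functions vanish. Set $c_{i0}=c_{0i}=\pi_i-\sum_{j\ge1}c_{ij}\ge0$, $c_{00}=0$ and $\xi_{i0}=\xi_{0i}=1$. Then $\sum_{j\ge0}c_{ij}=\pi_i$ for $i\ge1$, and

$$\mathcal E(f):=\langle f,f-Tf\rangle=\frac12\sum_{i,j\ge0}c_{ij}\big(f(i)-\xi_{ij}f(j)\big)^2 . \tag{6}$$

In particular $\sqrt{\mathcal E}$ is a seminorm, and $\mathcal E(f)\le2\|f\|^2$. Write $R(f)=\mathcal E(f)/\|f\|^2$. A *sign vector* is a nonzero function with values in $\{0,\pm1\}$. Functions are *disjoint* if their supports are. We need five facts:

- **(a)** $\big|\mathcal E(f)-\|f-Pf\|^2\big|\le\gamma\|f\|^2$, because $\|T-P\|\le\gamma$.
- **(b)** $\mathcal E(\phi\circ f)\le\mathcal E(f)$ for every odd 1-Lipschitz $\phi$, by (6).
- **(c)** $\mathcal E(\sum_kf_k)\le2\sum_k\mathcal E(f_k)$ for disjoint $f_k$, because each pair $(i,j)$ meets at most two supports.
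- **(d)** $\mathcal E(Tf)\le\gamma\|f\|^2$. Indeed, the eigenvalues $t$ of $T$ lie in $[-\gamma,\gamma]\cup[1-\gamma,1]$, where $t^2(1-t)\le\gamma$.
- **(e)** $\sum_i\pi_i|s(i)-Ts(i)|\le2\mathcal E(s)$ for a sign vector $s$. Indeed, $\pi_i(s-Ts)(i)=\sum_{j\ge0}c_{ij}(s(i)-\xi_{ij}s(j))$, and $|z|\le z^2$ for integers $z$.

Finally, define the odd function $\chi_t(a)=\operatorname{sign}(a)1_{\{|a|>t\}}$.

### 6.2 REPAIRING A FAMILY OF CLUSTERS

**Lemma 1.** *Given $\ell$ disjoint sign vectors with $R\le1/16$, one can find $\ell$ disjoint sign vectors with $R\le600\gamma$.*

*Proof.* Suppose $R(s_k)\le\alpha\le1/16$ for all $k$. We replace $s_k$ by $\chi_{t_k}(Ts_k)$ for a suitable $t_k\in[1/2,3/4]$. Since $\sum_k|Ts_k(i)|\le1$ for every $i$, the new vectors are disjoint for any choice of thresholds.

Fix $s=s_k$, and let $g=Ts$ and $s^t=\chi_t(g)$. By (e), the set $D=\{i:|s(i)-g(i)|\ge1/4\}$ has $\pi(D)\le8\alpha\|s\|^2$. Outside $D$ we have $s^t=s$, so $\|s^t\|^2\ge\|s\|^2/2$.

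Call a pair $(i,j)$ *active* if it meets $D$ or if $s(i)\ne\xi_{ij}s(j)$. Only active pairs contribute to $\mathcal E(s^t)$, and

$$\frac12\sum_{\rm active}c_{ij}\le\pi(D)+\mathcal E(s)\le9\alpha\|s\|^2 .$$

For real $a,b$ we have $\int_{1/2}^{3/4}(\chi_t(a)-\chi_t(b))^2dt\le|a-b|$. If $|a-b|\ge1$, this holds because the integral is at most $1$. Otherwise the integrand is $0$ or $1$, and we use $\int_0^\infty|\chi_t(a)-\chi_t(b)|\,dt=|a-b|$. By Cauchy–Schwarz and (d), the average of $\mathcal E(s^t)$ over $t\in[1/2,3/4]$ is therefore at most

$$4\cdot\frac12\sum_{\rm active}c_{ij}|g(i)-\xi_{ij}g(j)|\le4\sqrt{9\alpha\|s\|^2\,\mathcal E(g)}\le12\sqrt{\alpha\gamma}\,\|s\|^2 .$$

Some threshold thus gives $R(s^t)\le24\sqrt{\alpha\gamma}$, the geometric mean of $\alpha$ and $576\gamma$. Starting from $\alpha=1/16$, we reach $600\gamma$ after $O(\log\log(1/\gamma))$ repetitions. ∎

### 6.3 ADDING A CLUSTER

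**Lemma 2.** *Given $\ell$ disjoint sign vectors with $R\le600\gamma$, where $0\le\ell<K$, one can find $\ell+1$ disjoint sign vectors with $R\le1/16$.*

*Proof.* Call the vectors $s_k$ and their supports $S_k$. Put $\theta=\sqrt{600\gamma}$, so that $R(s_k)\le\theta^2$ and $52\theta\le1/16$.

*A new direction.* Since $\ell<K$, the range of $P$ contains some $f\ne0$ orthogonal to every $s_k$. Let $\mu_k$ be a $\pi$-median of the pointwise product $s_kf$ on $S_k$. Set $v=\sum_k\mu_ks_k$ and $g=f-v$. Then $\|g\|^2=\|f\|^2+\|v\|^2>0$, and (a) and (c) give

$$\sqrt{\mathcal E(g)}\le\sqrt\gamma\,\|f\|+\sqrt2\,\theta\|v\|\le\sqrt3\,\theta\|g\| .$$

By the choice of $\mu_k$,

$$\pi\{s_kg>0\}\le\tfrac12\pi(S_k)\qquad\text{and}\qquad\pi\{s_kg<0\}\le\tfrac12\pi(S_k). \tag{7}$$

*Rounding it.* Let $b^t=\chi_{\sqrt t}(g)$, so that $\int_0^\infty\|b^t\|^2dt=\|g\|^2$. For $|x|\ge|y|$, the integral $\int_0^\infty(\chi_{\sqrt t}(x)-\chi_{\sqrt t}(y))^2dt$ equals $x^2-y^2$ if $xy\ge0$, and $x^2+3y^2$ otherwise. In both cases it is at most $|x-y|(|x|+|y|)$. Cauchy–Schwarz gives

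$$\int_0^\infty\mathcal E(b^t)\,dt\le\sqrt{2\mathcal E(g)}\,\|g\|\le\sqrt6\,\theta\|g\|^2 .$$

Hence some sign vector $b=b^t$ has $R(b)\le3\theta$.

*Localizing it.* Call $k$ *heavy* if $\|b1_{S_k}\|^2\ge\theta\pi(S_k)$. In that case

$$\mathcal E(s_k)\le\theta\|b1_{S_k}\|^2 . \tag{8}$$

Divide the indices into regions: one for each heavy $S_k$, and one for everything else, including $0$. Restrict $b$ to each region, and add the energies of these pieces.

A pair inside a region contributes what it contributes to $\mathcal E(b)$. For a pair joining two regions, the squared differences add up to $b(i)^2+b(j)^2\le2$. Such a pair has squared difference $1$ for some heavy $s_k$. By (8), the total energy of the pieces is at most

$$\mathcal E(b)+2\sum_{k\ \rm heavy}\mathcal E(s_k)\le5\theta\|b\|^2 .$$

So some nonzero piece $b'$ has $R(b')\le5\theta$.

*Case 1: $b'$ lies outside all heavy sets.* Add $b'$ to the family, and delete its support from every $s_k$ to obtain $s_k'$. Heavy vectors are unchanged, so $\|s_k-s_k'\|^2\le\theta\|s_k\|^2$ for all $k$. Hence $\mathcal E(s_k')\le(2\theta^2+4\theta)\|s_k\|^2$ and $\|s_k'\|^2\ge\|s_k\|^2/2$. This gives $R(s_k')\le12\theta$.

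*Case 2: $b'=b1_{S_k}$ for a heavy $k$.* After changing the sign of $b'$ if necessary, the set $L=\{i\in S_k:b'(i)=s_k(i)\}$ has $\pi(L)\ge\|b'\|^2/2$. By (7), $\pi(L)\le\pi(S_k\setminus L)$. Moreover, $\mathcal E(b')\le10\theta\pi(L)$, and $\mathcal E(s_k)\le2\theta\pi(L)$ by (8).

We have $s_k1_L=\phi(s_k+b')$ for $\phi(x)=\operatorname{sign}(x)\max(|x|-1,0)$. By (b),

$$\mathcal E(s_k1_L)\le2\mathcal E(s_k)+2\mathcal E(b')\le24\theta\pi(L),$$

$$\mathcal E(s_k1_{S_k\setminus L})\le2\mathcal E(s_k)+2\mathcal E(s_k1_L)\le52\theta\pi(S_k\setminus L).$$

Replace $s_k$ by these two sign vectors. ∎

Starting from the empty family and alternating Lemmas 2 and 1, we obtain disjoint sign vectors

$$s_1,\dots,s_K\qquad\text{with}\qquad R(s_k)\le600\gamma . \tag{9}$$

Each threshold search tries at most $n+1$ candidates. If $B\ge0$, all signs $\xi_{ij}$ are $+1$, so we may replace $s_k$ by $|s_k|$ without increasing its energy. Let $Q_0$ be the projection onto the span of the $s_k$. By (a) and (c),

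$$\|P-Q_0\|\le\sqrt{1201\gamma}\le35\sqrt\gamma . \tag{10}$$

### 6.4 THE OPTIMAL CONSTANT

We now improve the constant in (10) by reassigning the ambiguous samples. For a family $f=(f_1,\dots,f_K)$, define the norm

$$\|f\|_*=\max\Big\{\Big\|\sum_kx_kf_k\Big\|:\ \sum_kx_k^2\|s_k\|^2=1\Big\}.$$

Operators act on families member by member. Put $\tau=\gamma^{1/3}\le1/700$ and $g_k=Ts_k$. Define the *cores* and the *fringe* by

$$\Gamma_k=\{i:s_k(i)g_k(i)\ge1-\tau\}\subseteq S_k,\qquad F=\{1,\dots,n\}\setminus\bigcup_k\Gamma_k .$$

Let $u_k=s_k1_{\Gamma_k}$ and $q_k=u_k+1_FTu_k$.

*The family $q$ is very close to the range of $P$.* By (e) and (9), $\pi(S_k\setminus\Gamma_k)\le1200\tau^2\|s_k\|^2$. Hence $\|1_FQ_0\|=\|s-u\|_*\le35\tau$. With (10), this gives

$$\|1_FT\|\le35\tau+35\sqrt\gamma+\gamma\le71\tau .$$

On $F$ we have $g_k-q_k=T(s_k-u_k)$, so $\|1_F(g-q)\|_*\le2485\tau^2$.

Outside $F$ we have $g_k-q_k=g_k-s_k$. There $\sum_k|g_k(i)-s_k(i)|\le2\tau$, by the definition of the cores and because $\sum_k|g_k(i)|\le1$. Cauchy–Schwarz and (e) give

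$$\Big\|1_{F^c}\sum_kx_k(g_k-s_k)\Big\|^2\le2\tau\sum_kx_k^2\sum_i\pi_i|g_k(i)-s_k(i)|\le2400\tau^4\sum_kx_k^2\|s_k\|^2 .$$

Also $\|(I-P)g\|_*\le\|(I-P)T\|\le\gamma$. Adding the three bounds,

$$\|(I-P)q\|_*\le2535\,\tau^2 . \tag{11}$$

*Making the family disjoint costs about $\sqrt\gamma$.* For $i\in F$, let $p_k(i)=\sum_{j\in\Gamma_k}|T_{ij}|$ and $p(i)=\sum_kp_k(i)\le1$. Note that $|q_k(i)|\le p_k(i)$. Assign $i$ to an index $k(i)$ that maximizes $p_k(i)$. Let $h_k$ equal $q_k$ on $\Gamma_k\cup\{i\in F:k(i)=k\}$, and zero elsewhere.

The $h_k$ are disjoint, they are nonnegative if $B\ge0$, and they agree with the $q_k$ outside $F$. For $i\in F$, suppressing the argument $i$,

$$\Big(\sum_kx_k(q_k-h_k)\Big)^2\le(p-p_{k(i)})\sum_kx_k^2p_k\le\sum_kx_k^2\,p_k(p-p_k). \tag{12}$$

We bound the right side using the energy of $g_k$. We have $|g_k|\ge1-\tau$ on $\Gamma_k$, and $|g_k|\le\tau$ on the other cores. For $i\in F$ put $a=\max(1-\tau-|g_k(i)|,0)$ and $b=\max(|g_k(i)|-\tau,0)$, so that $a+b\ge1-2\tau$. Then

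$$\sum_{j\in\bigcup_l\Gamma_l}|T_{ij}|\big(g_k(i)-\xi_{ij}g_k(j)\big)^2\ge p_ka^2+(p-p_k)b^2\ge(1-2\tau)^2p_k(p-p_k).$$

The last step uses $p\le1$ and the inequality $(y+z)(ya^2+zb^2)\ge yz(a+b)^2$. Each pair joining the fringe to a core occurs twice in (6). Summing over $i$ and applying (d),

$$(1-2\tau)^2\sum_{i\in F}\pi_i\,p_k(i)\big(p(i)-p_k(i)\big)\le\mathcal E(g_k)\le\gamma\|s_k\|^2 .$$

Together with (12), this proves $\|q-h\|_*\le\sqrt\gamma/(1-2\tau)$.

Finally, $\|h_k\|^2\ge\pi(\Gamma_k)\ge(1-1200\tau^2)\|s_k\|^2>0$. The projection $Q$ onto the span of the $h_k$ therefore has rank $K$, and (11) gives

$$\|P-Q\|\le\frac{\sqrt\gamma/(1-2\tau)+2535\tau^2}{\sqrt{1-1200\tau^2}}\le\sqrt\gamma+2600\,\gamma^{2/3}.$$

Returning to the original coordinates and substituting $\gamma=2\eta$ proves (4). ∎

### 6.5 THE COROLLARIES

For the upper bound in Corollary 1, take $V=H$ and $U=XH$. Then $Z=X(I-\hat P)+X(\hat P-Q)$. For the lower bound, take any representation (1), and let $Q$ project onto the span of $V$. The rank of $UV^{\mathsf T}$ forces $\|Z\|\ge\sigma_{K+1}$. Since $X^{\mathsf T}X-\sigma_K^2\hat P$ is positive semidefinite,

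$$\|Z\|\ge\|X(I-Q)\|\ge\sigma_K\|\hat P(I-Q)\|=\sigma_K\|\hat P-Q\| .$$

Now recall that $Q$ is a witness.

For Corollary 2, the lower bound holds because $WW^{\mathsf T}\ge0$. For the upper bound, take an optimal nonnegative witness $A$ and put $W=AH$. Then

$$\|\hat P-WW^{\mathsf T}\|\le\|\hat P-\hat PQ\hat P\|+2\eta_++\eta_+^2\le\omega(\eta_+)^2+2\eta_++\eta_+^2 ,$$

which proves the claim because $\eta_+\le1$.

For Corollary 3, symmetrize the doubly stochastic matrix. The result satisfies (5), and we may take $w$ to be the all-ones vector $\mathbf 1$. The $s_k$ in (9) are then indicators, and (10) is the claimed bound. Since $B\mathbf 1=\mathbf 1$, the number of omitted samples is

$$\|(B-Q_0)\mathbf 1\|^2\le\big(\gamma+\sqrt{1201\gamma}\big)^2n\le1225\gamma n .\qquad∎$$

### 6.6 PIVOT ROUNDING

Write $\hat P_{ij}=y_i^{\mathsf T}y_j$, with $y_i\in\mathbb R^K$ and $\sum_iy_iy_i^{\mathsf T}=I$. Norms are Euclidean again, and sums omit indices with $y_i=0$. The weights $\mu_{ij}=\hat P_{ij}^2/K$ sum to one.

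We first show that, for any projection,

$$\frac{\mathbb E\operatorname{tr}(\hat PQ)}K\ge\sum_{i,j}\mu_{ij}\,\psi(\rho_{ij})^2 . \tag{13}$$

For any set $S$ and any sample $i$, the Cauchy–Binet formula gives

$$\Pr(J\cap S=\emptyset)=\det\Big(I-\sum_{j\in S}y_jy_j^{\mathsf T}\Big)\le1-\sum_{j\in S}\frac{\hat P_{ij}^2}{\hat P_{ii}} .$$

The inequality holds because the matrix has eigenvalues in $[0,1]$, so its determinant is at most its Rayleigh quotient at $y_i$. Take $S=\{j:\psi(\rho_{ij})^2>t\}$ and integrate over $t\ge0$ to obtain

$$\hat P_{ii}\ \mathbb E\max_{j\in J}\psi(\rho_{ij})^2\ge\sum_j\hat P_{ij}^2\,\psi(\rho_{ij})^2 .$$

The $j$th column of $\hat P$, divided by $\hat P_{jj}^{1/2}$, is a unit vector in the range of $\hat P$. Its inner product with $h_j$ is $\|h_j\|^2$. Hence

$$\operatorname{tr}(\hat PQ)=\sum_{j\in J}\frac{\|\hat Ph_j\|^2}{\|h_j\|^2}\ge\sum_{j\in J}\|h_j\|^2=\sum_i\hat P_{ii}\max_{j\in J}\psi(\rho_{ij})^2 ,$$

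and (13) follows.

We now use the witness. For an integer $\ell\ge1$, the matrix $G_\ell$ with entries $\|y_i\|\|y_j\|\rho_{ij}^\ell$ is positive semidefinite by the Schur product theorem. It has trace $K$, so

$$\Big|\frac{\operatorname{tr}(AG_\ell)}K-\sum_{i,j}\mu_{ij}\rho_{ij}^{\ell-1}\Big|=\frac{|\operatorname{tr}((A-\hat P)G_\ell)|}K\le\eta . \tag{14}$$

Put $\nu_{ij}=|A_{ij}|\|y_i\|\|y_j\|/K$ and $z_{ij}=\operatorname{sign}(A_{ij})\rho_{ij}\in[-1,1]$. By (3), $\sum\nu_{ij}\le1+\eta$. By (14) with $\ell=1$, $\sum\nu_{ij}z_{ij}\ge1-\eta$.

If $A\ge0$, then (14) with $\ell=2$ and Cauchy–Schwarz give

$$\sum\mu_{ij}\rho_{ij}\ge\sum\nu_{ij}z_{ij}^2-\eta\ge\frac{(1-\eta)^2}{1+\eta}-\eta=\frac{1-3\eta}{1+\eta}\ge0 .$$

Since $\psi(\rho)\ge\rho$, Jensen's inequality and (13) prove the bound for ONMF.

For general $A$, let $a=(1-\eta)/(1+\eta)\ge1/2$. On $[-1,1]$ we have $z^3-3a^2z+2a^3=(z-a)^2(z+2a)\ge0$. By (14) with $\ell=3$,

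$$\sum\mu_{ij}\rho_{ij}^2\ge\sum\nu_{ij}z_{ij}^3-\eta\ge3a^2(1-\eta)-2a^3(1+\eta)-\eta=\frac{(1-\eta)^3}{(1+\eta)^2}-\eta .$$

With (13), this proves the bound for lines. ∎

## 7 EXAMPLES

Our claims concern worst cases, so we test them on exactly solvable instances rather than simulations. These instances complete the proofs of Theorems 1 and 2. We use the identity $\|uu^{\mathsf T}-vv^{\mathsf T}\|^2=1-(u^{\mathsf T}v)^2$ for unit vectors.

### 7.1 ONE AMBIGUOUS SAMPLE

Let $n=K+1$ and $e=(1,\dots,1,0)^{\mathsf T}/\sqrt K$, and let $e_n$ be the last coordinate vector. Define

$$u=\sqrt{2\eta}\,e-\sqrt{1-2\eta}\,e_n,\qquad\hat P=I-uu^{\mathsf T},\qquad A=\hat P+\eta(2ee^{\mathsf T}-I).$$

Then $\|A-\hat P\|=\eta$. The leading $K\times K$ block of $A$ is $(1-\eta)I$, its last diagonal entry is $\eta$, and its remaining entries equal $\sqrt{2\eta(1-2\eta)/K}$. So $A$ is a nonnegative $\eta$-witness.

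Every clustering projection of rank $K$ on $\mathbb R^{K+1}$ has the form $Q=I-vv^{\mathsf T}$, where the unit vector $v$ has at most two nonzero entries. Hence $(u^{\mathsf T}v)^2\le1-2\eta+4\eta/K$, and $\|\hat P-Q\|^2\ge2\eta(1-2/K)$. This proves the converse in Theorem 1.

### 7.2 K-MEANS NEEDS OUTLIERS

Take as samples the $K$ coordinate vectors of $\mathbb R^K$ and their centroid. Then $\hat P=I-uu^{\mathsf T}$, where $u$ is the unit vector proportional to $(1,\dots,1,-K)^{\mathsf T}$. The matrix

$$B=\begin{pmatrix}(1-1/K)I&\mathbf 1/K\\ \mathbf 1^{\mathsf T}/K&0\end{pmatrix}$$

is doubly stochastic. It has eigenvalue $1$ on the constants, $-1/K$ on $u$, and $1-1/K$ on the orthogonal complement of both. Thus $\|B-\hat P\|=1/K$.

A partition of all the samples into $K$ clusters merges one pair $i,j$. Its projection is $Q=I-vv^{\mathsf T}$ with $v=(e_i-e_j)/\sqrt2$. Then $(u^{\mathsf T}v)^2\le(K+1)/(2K)$, and so $\|\hat P-Q\|^2\ge(K-1)/(2K)$.

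### 7.3 A WITNESS WITHOUT CLUSTERS

Index the samples by $x\in\{\pm1\}^d$, so that $n=2^d$. For $|a|\le1$, the matrix

$$N_a(x,x')=\prod_{l=1}^d\frac{1+ax_lx_l'}2$$

is doubly stochastic. It acts as $a^\ell$ on multilinear monomials of degree $\ell$.

For ONMF, let $\hat P$ project onto degrees $0$ and $1$, so that $K=d+1$ and $y_x=(1,x)/\sqrt n$. The nonnegative matrix $A=\frac43N_{1/2}$ has eigenvalues $\frac43,\frac23,\frac13,\dots$ on degrees $0,1,2,\dots$. It is therefore a $\frac13$-witness.

For lines, let $\hat P$ project onto degree $1$, so that $K=d$ and $y_x=x/\sqrt n$. Put $a=(1-\eta_\star)/(1+\eta_\star)$ and $A=\frac{1+\eta_\star}2(N_a-N_{-a})$. This matrix vanishes on even degrees. Its eigenvalue is $1-\eta_\star$ on degree $1$, and lies in $[0,\eta_\star]$ on higher odd degrees. Also $|A|\le\frac{1+\eta_\star}2(N_a+N_{-a})$, a matrix of norm $1+\eta_\star$. So $A$ is an $\eta_\star$-witness.

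In either case, let $Q=\sum_kh_kh_k^{\mathsf T}$ be any clustering projection of rank $K$, with supports $\Omega_k$. Choose a unit vector $v_k$ in the direction of $\sum_xh_k(x)y_x$, arbitrarily if this sum is zero. By Cauchy–Schwarz,

$$\operatorname{tr}(\hat PQ)=\sum_k\Big(\sum_{x\in\Omega_k}h_k(x)\,v_k^{\mathsf T}y_x\Big)^2\le\sum_x\max_k(v_k^{\mathsf T}y_x)^2\le1+\mathbb E_x\max_k(r_k^{\mathsf T}x)^2 .$$

Here $x$ is uniform, and $r_k\in\mathbb R^d$ is a unit vector in the direction of the last $d$ coordinates of $v_k$. By Hoeffding's inequality, the last maximum exceeds $t$ with probability at most $2Ke^{-t/2}$. Integrating gives $\operatorname{tr}(\hat PQ)\le2\log(2K)+3$, which completes the proof of Theorem 2. ∎

## REFERENCES

Anonymous. Universal clustering bounds. Manuscript under double-blind review.

Xiaojun Chen, Yifan He, and Zaikun Zhang. Tight error bounds for the sign-constrained Stiefel manifold. arXiv:2210.05164, 2022.

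João Paulo Costeira and Takeo Kanade. A multibody factorization method for independently moving objects. *International Journal of Computer Vision*, 29, 1998.

Anil Damle, Victor Minden, and Lexing Ying. Simple, direct and efficient multi-way spectral clustering. *Information and Inference*, 8, 2019.

Amit Deshpande, Luis Rademacher, Santosh Vempala, and Grant Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

Chris Ding and Xiaofeng He. K-means clustering via principal component analysis. In *ICML*, 2004.

Peter Flor. On groups of non-negative matrices. *Compositio Mathematica*, 21, 1969.

J. Ben Hough, Manjunath Krishnapur, Yuval Peres, and Bálint Virág. Determinantal processes and independence. *Probability Surveys*, 3, 2006.

Alexei Kitaev. Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434, 2024.

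Tsz Chiu Kwok, Lap Chi Lau, Yin Tat Lee, Shayan Oveis Gharan, and Luca Trevisan. Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013.

James R. Lee, Shayan Oveis Gharan, and Luca Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61, 2014. arXiv:1111.1055.

Yunpeng Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

Barry Merriman, James Bence, and Stanley Osher. Motion of multiple junctions: A level set approach. *Journal of Computational Physics*, 112, 1994.

Timur Oikhberg and Pedro Tradacete. Almost disjointness preservers. *Canadian Journal of Mathematics*, 69, 2017.

Shayan Oveis Gharan and Luca Trevisan. Partitioning into expanders. In *SODA*, 2014.

Jiming Peng and Yu Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 18, 2007.

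Richard Peng, He Sun, and Luca Zanetti. Partitioning well-clustered graphs: Spectral clustering works! *SIAM Journal on Computing*, 46, 2017.

Christof Schütte, Frank Noé, Jianfeng Lu, Marco Sarich, and Eric Vanden-Eijnden. Markov state models based on milestoning. *Journal of Chemical Physics*, 134, 2011.

Luca Trevisan. Max cut and the smallest eigenvalue. *SIAM Journal on Computing*, 41, 2012.
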